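# The Limits of Drop-In Primitives for Automatic Differentiation of Expected Values

Claude

*Autonomous unpublished manuscript*

## Abstract

ADEV differentiates the expected value of a probabilistic program by attaching a derivative rule to each sampling primitive. Any rule that meets a local specification may be added, and ADEV's authors ask whether the low-variance *stochastic triples* of Arya et al. could be offered to its users. The specification guarantees correctness, but does not say how efficient a rule can be.

In this paper, we answer the question negatively for drop-in replacements of `flip`: rules that see only their own argument and independent samples from their continuation. We give a family of lookup-table programs with $n$ flips on which stochastic triples have bounded variance after two evaluations of the loss. Sound rules need $\Theta(2^{n/2})$ expected evaluations to achieve bounded variance. Rules that are also *stable*, a regularity condition that ADEV's own flips satisfy, need $2^{(1-o(1))n}$, even on programs of linear size. On a simple random walk with unknown step signs, sound stable rules that use at most $2^{(1-\varepsilon)n}$ expected evaluations improve the worst-case work–variance product of plain REINFORCE by at most a factor depending on $\varepsilon$.

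## 1 Introduction

Much of the appeal of ADEV [Lew et al. 2023] lies in its extensibility. To offer a new gradient estimator, a library author writes a derivative rule for one primitive and proves one lemma about it. Users then select the estimator by annotating their sampling statements, and a logical relations argument guarantees that any combination of annotations is correct.

How far can this process go? Lew et al. [2023, §8] single out a test case: the estimators of Arya et al. [2022], which propagate an alternative execution alongside the sampled one. Consider the following program, where Booleans are read as $\pm1$ and each $a_i$ is a fixed sign:

```
λθ. E(do { x1 ← flip θ;  x2 ← flip ½;  … ;  xn ← flip ½;
           return (a1·x1 + M·(a2·x2 + … + an·xn)) })
```

The derivative is $2a_1$. At $\theta=1/2$, REINFORCE estimates it with variance $4M^2(n-1)$. A stochastic triple reuses $x_2,\dots,x_n$ in its alternative execution, so the noise cancels and the variance is $4$.

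An ADEV rule cannot replay the randomness of its continuation, but this alone proves nothing. All $n$ rules could be redesigned to cooperate. They could adapt their calls to the values they receive, abandon executions at random, or hide messages in their outputs. Indeed, for integer $M\ge3$, one evaluation of the loss modulo $M$ reveals the derivative to the first rule. In this paper, we prove lower bounds that allow all of these strategies.

***Contributions.*** Each flip receives its own rule, which may be tailored to the family of programs under study but not to the individual member. Write $V$ for the variance of the gradient estimate and $R$ for the expected number of loss evaluations.

1. **ADEV's flips are almost exactly optimal among non-adaptive rules.** On the example above, sound stable rules that fix a nonempty list of calls in advance have average variance at least $4M^2(n-\log_2R-\ln n-2)/R$. The two existing flips attain $4M^2(n-\log_2R)/R$ for $R=2,4,\dots,2^n$ (Theorem 3.4).
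2. **Adaptivity gains at most a constant factor.** Let the first $m$ flips depend on $\theta$. For large $n$, and with $R$ and $M^2$ at most $2^{(1-\varepsilon)n}$, sound stable rules have $VR=\Omega(\varepsilon^3M^2mn)$ for some choice of signs. REINFORCE has $VR\le12M^2mn$ (Theorem 4.4).
3. **Without stability, the exponent halves.** On lookup tables where the first flip has bounded influence, the optimal worst-case value of $(V+1)R$ over all sound rules is $\Theta(2^{n/2})$ (Theorems 5.2 and 5.3). For stochastic triples it is at most $18$.

***Key challenges.*** The proofs address three difficulties.

1. **Challenge: The answer may be visible in every sample.** Indistinguishability cannot then give a lower bound.

   **Solution: Use the specification.** A sound rule must stay unbiased when its continuation is reweighted. For stable rules this yields an exact decomposition of the variance into nonnegative local terms (Sec. 3).

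2. **Challenge: Adaptive rules can branch only where branching is cheap.**

   **Solution: Symmetry.** Changing one sign exchanges the two continuations of a flip. Averaging the logarithm of the cost over this exchange shows that nearly constant branching is exponentially expensive (Sec. 4).

3. **Challenge: Unstable rules escape the decomposition.**

   **Solution: Count collisions.** We hide the derivative on traces that independent calls rarely share (Sec. 5).

## 2 Background: ADEV's Interface for New Primitives

### 2.1 Rules and Their Specification

ADEV translates `flip` into a procedure with two inputs. The first is a dual number $(p,\dot p)$ with $0<p<1$. The second is a continuation, which gives for each outcome $b\in\{\pm1\}$ a law $\mu_b$ on dual numbers $(Y,\dot Y)\in\mathbb R^2$. As in ADEV's implementation, these laws can only be sampled.

**Definition 2.1 (rule).** A *rule* is a measurable procedure that receives $(p,\dot p)$ and a private random seed. At each step, depending on these and on the replies so far, it either *calls* a branch $b$ and receives a fresh independent sample from $\mu_b$, or halts with an output in $\mathbb R^2$.

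Put $(p_+,\dot p_+)=(p,\dot p)$ and $(p_-,\dot p_-)=(1-p,-\dot p)$. Let $W_b(y,\dot y)=(p_by,\ \dot p_by+p_b\dot y)$ be dual-number multiplication by $(p_b,\dot p_b)$.

**Definition 2.2 (sound rule).** A rule is *sound* if, for every argument and all $\mu_\pm$ with finite means, it halts almost surely and its output is integrable with mean $\sum_b\int W_b\,d\mu_b$.

This is Definition 4.1 of Lew et al. [2023], specialized to `flip`. That definition covers every pair of integrable laws: to obtain $\mu_b$ at $\theta_0$, use the continuation that returns $(Y+(\theta-\theta_0)\dot Y,\dot Y)$ with $(Y,\dot Y)\sim\mu_b$. A sound rule calls each branch with positive probability, since otherwise shifting that branch's law would not affect its output.

**Definition 2.3 (stable rule).** A rule is *stable* if, for every argument and all $\mu_\pm$ with finite second moments, there is $t_0>0$ such that the second moment of its output is bounded over all continuations $\mu'_\pm$ with $|d\mu'_b/d\mu_b-1|\le t_0$.

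Either of the following implies stability:

- The output's second moment is bounded whenever the continuation's second moments are. This holds for $\mathtt{flip}_{\tt ENUM}$, which calls both branches, and for $\mathtt{flip}_{\tt REINFORCE}$, which calls one.
- The rule preserves finite variance and makes at most $K$ calls, for some finite $K$. Reweighting then multiplies the second moment by at most $(1+t_0)^K$.

### 2.2 Programs and Costs

Fix $1\le m\le n$. For $f:\{\pm1\}^n\to\mathbb R$, the program $t_f$ draws $x_1,\dots,x_m$ from `flip θ`, then draws $x_{m+1},\dots,x_n$ from `flip ½`, and returns $f(x)$. We differentiate its expectation $\mathcal L$ at $\theta=1/2$.

**Definition 2.4 (annotation).** An *annotation* assigns a rule to each of the $n$ flip sites. It is sound, or stable, if all of its rules are. Every other construct keeps its ADEV translation. A *run* is one evaluation of $f$. We write $R(f)$ for the expected number of runs made by the translated program, and $V(f)$ for the variance of its tangent output.

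Our lower bounds concern one annotation applied to a family of losses. An annotation designed for a single loss could simply contain the answer.

### 2.3 Two Families of Losses

**Walks.** For $M\ge1$ and $a\in\{\pm1\}^n$, let
$$f_a(x)=\sum_{i=1}^n w_ia_ix_i,\qquad w_1=1,\quad w_2=\dots=w_n=M.$$
We write $\mathbb E_a$ for the average over uniform signs, and $\mathbb E$ for expectation over an execution with $a$ fixed.

For independent uniform signs $x_i$, any sum $U=\sum c_ix_i$ satisfies $\mathbb EU^4\le3(\mathbb EU^2)^2$. By Hölder's inequality,
$$\mathbb E|U|\ge\sqrt{\mathbb EU^2/3}.\tag{1}$$
Using $\mathtt{flip}_{\tt REINFORCE}$ everywhere gives the estimate $2f_a(x)\sum_{i\le m}x_i$. It has $R=1$, and the fourth-moment bound gives $V\le12M^2mn$.

**Tables.** Take $m=1$. Let $\mathcal T_n$ be the finite set of integer-valued $f$ such that $|f|\le2^n$ and
$$\Delta(x):=f(+,x)-f(-,x)\in[-2,2]\qquad\text{for all }x\in\{\pm1\}^{n-1}.$$
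Here $\mathcal L'$ is the average of $\Delta$. The stochastic-triple estimate is $2\cdot\mathbf 1[x_1=-1]\,\Delta(x_2,\dots,x_n)$. It is unbiased, uses at most two runs, and has variance at most $8$.

## 3 Warm-up: Rules That Fix Their Calls in Advance

We first develop the variance decomposition, which holds for all sound stable rules. We then apply it in the simplest case, where it gives the right constant.

### 3.1 A Stable Rule Cannot Cancel Its Continuation's Noise

Consider a rule that makes $K$ calls, to branches $b_1,\dots,b_K$, with replies $Z_1,\dots,Z_K$. Let $\nu_b$ be the expected number of calls to $b$.

**Lemma 3.1 (local decomposition).** *Let the rule be sound and stable, let $\mu_\pm$ have finite second moments, and suppose $\nu_\pm<\infty$. Let $X$ be the value of a linear functional $\ell$ on the output. Put $\ell_b=\ell\circ W_b$, with mean $\bar\ell_b$ and variance $\sigma_b^2$ under $\mu_b$. Define*
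$$T=\sum_{j\le K}\frac{\ell_{b_j}(Z_j)-\bar\ell_{b_j}}{\nu_{b_j}},\qquad \xi=X-\mathbb EX-T.$$
*Then $T$ has mean zero given the seed, and*
$$\mathbb ET^2=\sum_b\frac{\sigma_b^2}{\nu_b},\qquad \operatorname{Var}X=\mathbb ET^2+\mathbb E\xi^2.$$

*Proof.* For centered $\phi_b\in L^2(\mu_b)$, let $T_\phi=\sum_{j\le K}\phi_{b_j}(Z_j)$. Whether call $j$ occurs, and to which branch, is decided before $Z_j$ is drawn. So $T_\phi$ is a sum of martingale differences. It has mean zero given the seed, and $\mathbb ET_\phi^2=\sum_b\nu_b\int\phi_b^2\,d\mu_b$. We claim that
$$\mathbb E[XT_\phi]=\kappa,\qquad\text{where }\kappa:=\sum_b\int\ell_b\phi_b\,d\mu_b.\tag{2}$$
Taking $\phi_b=(\ell_b-\bar\ell_b)/\nu_b$ then gives $\mathbb E[XT]=\mathbb ET^2$. Thus $\xi$ is orthogonal to $T$, and the lemma follows.

Both sides of (2) are linear and $L^2$-continuous in $\phi$, so we may assume $|\phi_b|\le1$. For $0<t\le1/2$, replace $\mu_b$ by $(1+t\phi_b)\mu_b$. The rule still halts almost surely, and its new execution law has density
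$$\Lambda_t=\prod_{j\le K}\bigl(1+t\phi_{b_j}(Z_j)\bigr).$$
Soundness gives $\mathbb E[X\Lambda_t]=\mathbb EX+t\kappa$. With $D_t=(\sqrt{\Lambda_t}-1)/t$, this reads
$$\kappa=\mathbb E\bigl[X(\sqrt{\Lambda_t}+1)\,D_t\bigr].\tag{3}$$

We show that $D_t\to T_\phi/2$ in $L^2$ as $t\to0$. Split $\Lambda_t=\Lambda'\Lambda''$, where $\Lambda'$ contains the factors with $j\le J$. For fixed $J$, the quantity $(\sqrt{\Lambda'}-1)/t$ converges boundedly to half the corresponding part of $T_\phi$. By Fatou's lemma, $\mathbb E\Lambda''\le1$. The inequalities $(\sqrt\lambda-1)^2\le\lambda-1-\ln\lambda$ and $-\ln(1+s)\le-s+s^2$, the latter for $|s|\le1/2$, now give
$$\mathbb E\bigl(\sqrt{\Lambda_t}-\sqrt{\Lambda'}\bigr)^2\le(1+t)^J\,\mathbb E[-\ln\Lambda'']\le(1+t)^J\,t^2\,\mathbb E(K-J)^+.$$
Hence $\limsup_{t\to0}\|D_t-T_\phi/2\|_2\le\frac32\sqrt{\mathbb E(K-J)^+}$, which tends to zero as $J\to\infty$.

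By stability, $X(\sqrt{\Lambda_t}+1)$ is bounded in $L^2$ for small $t$. It converges almost surely to $2X$, and therefore converges weakly in $L^2$. Passing to the limit in (3) proves (2). ∎

### 3.2 Decomposing the Variance of a Program

A *node at site $i$* is a history $v\in\mathcal N_i=\{\pm1\}^{i-1}$. The leaves form $\mathcal N_{n+1}$. We write $vb$ for a child of $v$, and $\bar b=-b$.

Let $P_v=2^{1-i}$ be the probability of $v$, and $\dot P_v$ its derivative in $\theta$. With $d_i=\mathbf 1[i\le m]$, we have $\dot P_{vb}=\dot P_v/2+bd_iP_v$. By (1),
$$\gamma_i:=\sum_{v\in\mathcal N_{i+1}}|\dot P_v|=2\,\mathbb E\bigl|x_1+\dots+x_{\min(m,i)}\bigr|\ge\sqrt{\min(m,i)}.$$

We attach the following quantities to each node:

- $Z_v$ is the output of one invocation of the translated program from $v$ onward.
- $X_v=\ell_v(Z_v)$, where $\ell_v(y,\dot y)=\dot P_vy+P_v\dot y$, and $\sigma_v^2=\operatorname{Var}X_v$.
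- $T_v$, $\xi_v$ and $\nu_{v,b}$ come from Lemma 3.1 with $\ell=\ell_v$. We call $\iota_v=\mathbb E\xi_v^2$ the *innovation* at $v$.
- $N_v$ is the expected number of invocations of $v$, and $N^{(i)}=\sum_{v\in\mathcal N_i}N_v$.
- $R_v$ is the expected number of runs in one invocation of $v$.

Wald's identity gives $N_{vb}=N_v\nu_{v,b}$ and $R_v=\sum_b\nu_{v,b}R_{vb}$. Hence $R=\sum_{v\in\mathcal N_i}N_vR_v$ for each $i$.

**Lemma 3.2 (global decomposition).** *For a sound stable annotation and a loss with $R<\infty$,*
$$V=\sum_{i\le n}\sum_{v\in\mathcal N_i}\frac{\iota_v}{N_v},\qquad\text{and}\qquad\sum_{v\in\mathcal N_i}\frac{\sigma_v^2}{N_v}\le V\quad\text{for each }i.$$

*Proof.* Every $\nu_{v,b}$ is positive, so $R<\infty$ makes them all finite. By stability and induction from the leaves, every $Z_v$ has finite second moments. Since $\ell_v\circ W_b=\ell_{vb}$, Lemma 3.1 gives
$$\frac{\sigma_v^2}{N_v}=\frac{\iota_v}{N_v}+\sum_b\frac{\sigma_{vb}^2}{N_{vb}}.$$
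At the root the left side is $V$, and at the leaves $\sigma_v=0$. Summing over levels proves both claims. ∎

Noise created at a node can therefore be reduced only by visiting that node more often.

### 3.3 The Lower Bound for Walks

For the loss $f_a$ and a node $v\in\mathcal N_i$, let $u_v=\sum_{j<i}w_ja_jv_j$ be the current position. The behavior of an invocation of $v$ is determined by $(u_v,a_i,\dots,a_n)$. **Under uniform signs, this tuple has the same law for every $v\in\mathcal N_i$.** Soundness also gives
$$\mathbb EX_v=\dot P_vu_v+2P_v\sum_{j\ge i}d_jw_ja_j.\tag{4}$$

**Lemma 3.3 (one branch hides a sign).** *Fix $i\ge2$, a node $v\in\mathcal N_i$ and a branch $b$. Put $y_j=a_jv_j$ for $j<i$, $y_i=a_ib$, and $\bar y=(y_2+\dots+y_i)/(i-1)$. Let $\mathcal F$ be generated by $y_1,\bar y,a_{i+1},\dots,a_n$. Then:*

1. *the law of $Z_{vb}$ is $\mathcal F$-measurable;*
2. *$\mathbb EX_v+2M\dot P_{v\bar b}\,y_i$ is $\mathcal F$-measurable;*
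3. *$\mathbb E_a[y_i\mid\mathcal F]=\bar y$ and $\mathbb E_a\bar y^2=1/(i-1)$.*

*Proof.* The first claim holds because $u_{vb}=y_1+M(i-1)\bar y$. For the second, substitute $u_v=u_{vb}-My_i$ and $a_i=by_i$ into (4). The coefficient of $y_i$ is $-M(\dot P_v-2bd_iP_v)=-2M\dot P_{v\bar b}$. The third holds because the $y_j$ are independent uniform signs. ∎

Call a rule *oblivious* if it chooses a nonempty list of branches to call before seeing any reply. For any rule, let $A_b$ be the event that it calls $b$ and never calls $\bar b$.

**Theorem 3.4 (oblivious rules).** *Let $m=1$. Every sound, stable, oblivious annotation with $R<\infty$ satisfies*
$$\mathbb E_aV(f_a)\ \ge\ \frac{4M^2\,(n-\log_2R-\ln n-2)}{R}.$$
*Using $\mathtt{flip}_{\tt ENUM}$ at the first $k\ge1$ sites and $\mathtt{flip}_{\tt REINFORCE}$ elsewhere gives $R=2^k$ and $V=4M^2(n-\log_2R)/R$.*

*Proof.* For oblivious rules, the law of the call list depends only on the site. Let $\beta_i$ be the probability that site $i$ calls both branches. Then $N^{(i)}\le R$, and
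$$R\ge\prod_i(1+\beta_i)\ge2^{\sum_i\beta_i}.$$

Fix $v\in\mathcal N_i$ with $i\ge2$. On $A_b$, the law of $X_v-T_v$ is determined by the law of $Z_{vb}$, so it is $\mathcal F$-measurable. Since $m=1$, we have $|\dot P_{v\bar b}|=P_v$. Lemma 3.3 gives
$$\mathbb E_a\mathbb E[\xi_v^2\mathbf 1_{A_b}]\ge\Pr[A_b]\;\mathbb E_a\operatorname{Var}_a(\mathbb EX_v\mid\mathcal F)=\Pr[A_b]\,4M^2P_v^2\Bigl(1-\frac1{i-1}\Bigr).$$
By Cauchy–Schwarz, $\sum_{v\in\mathcal N_i}P_v^2/N_v\ge1/N^{(i)}\ge1/R$. Summing over $b$ and applying Lemma 3.2,
$$\mathbb E_aV\ge\frac{4M^2}R\sum_{i=2}^n\Bigl(1-\beta_i-\frac1{i-1}\Bigr),$$
which implies the lower bound.

For the second claim, the estimate is $\sum_{v\in\mathcal N_{k+1}}\dot P_vY_v$. Here $|\dot P_v|=2^{1-k}$, and the $Y_v$ are independent with variance $M^2(n-k)$. ∎

## 4 Extending the Lower Bound to Adaptive Rules

We now allow any sound stable annotation with $\mathbb E_aR(f_a)<\infty$, and any $m$. Our goal is a lower bound on
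$$\Psi=\mathbb E_a\sqrt{V(f_a)R(f_a)}.$$
An invocation can call no branch, exactly one branch, or both. We show that each option has a price.

Let $z_i<1$ be the probability that the rule at site $i$ makes no call. It depends on neither $a$ nor the node, because the decision precedes every reply. Put $\zeta_i=\prod_{j\ge i}(1-z_j)$, with $\zeta_{n+1}=1$.

Let $\beta_v$ be the probability that an invocation of $v$ calls both branches. Let $\alpha_{i,b}=\mathbb E_a\Pr[A_b]$, which is the same for all $v\in\mathcal N_i$, and let $\alpha_i=\alpha_{i,+}+\alpha_{i,-}$.

Counting calls gives $N^{(i+1)}\ge(1-z_i)N^{(i)}+\sum_{v\in\mathcal N_i}N_v\beta_v$. Multiplying by $\zeta_{i+1}$ and telescoping, we obtain
$$\zeta_iN^{(i)}\le R,\qquad\sum_{i\le n}\zeta_{i+1}\sum_{v\in\mathcal N_i}N_v\beta_v\le R.\tag{5}$$

### 4.1 Calling No Branch

**Lemma 4.1.** $\displaystyle\Psi^2\ge\frac{M^2}3\sum_{i=2}^n(\zeta_{i+1}-\zeta_i)(i-2)\,\gamma_{i-1}^2.$

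*Proof.* Let $e_i\in\mathbb R^2$ be the mean output at site $i$ given that no call is made, with $e_i=0$ if $z_i=0$. It does not depend on $a$. On that event $T_v=0$, so the covariance of $\xi_v$ with its indicator is $z_i(\ell_v(e_i)-\mathbb EX_v)$. By Cauchy–Schwarz,
$$\sqrt{\iota_v}\ge\sqrt{\frac{z_i}{1-z_i}}\;\bigl|\ell_v(e_i)-\mathbb EX_v\bigr|.\tag{6}$$
Condition on $a_1,a_i,\dots,a_n$. By (4), $\mathbb EX_v$ is then a constant plus $M\dot P_v$ times a sum of $i-2$ uniform signs. That sum has median zero, so (1) gives
$$\mathbb E_a|\ell_v(e_i)-\mathbb EX_v|\ge M|\dot P_v|\sqrt{(i-2)/3}.$$

For each $a$, Lemma 3.2, Cauchy–Schwarz and (5) give
$$VR\ge\sum_i\zeta_i\Bigl(\sum_{v\in\mathcal N_i}\sqrt{\iota_v}\Bigr)^2.$$
Since the Euclidean norm is convex, $\Psi^2\ge\sum_i\zeta_i\bigl(\sum_v\mathbb E_a\sqrt{\iota_v}\bigr)^2$. Substitute the bounds above and use $\zeta_iz_i/(1-z_i)=\zeta_{i+1}-\zeta_i$. ∎

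### 4.2 Calling One Branch

The proof of Theorem 3.4 no longer applies, because the coefficients $1/\nu_{v,b}$ in $T_v$ may depend on the hidden sign. We charge this effect to the invocations that call both branches.

**Lemma 4.2.** *If $k\ge1$ and $\zeta_{k+1}\ge1/2$, then*
$$\sum_{i>k}\alpha_i\le\frac{2n}{\sqrt k}+\frac{4\sqrt{2n}\,\Psi}{M\sqrt{\min(m,k)}}.$$

*Proof.* For $v\in\mathcal N_i$ with $i>k$, put $C_{v,b}=\mathbb E[(X_v-\mathbb EX_v)\mathbf 1_{A_b}]$.

*Upper bound.* Let $F_b$ be the event that the first call is to $b$. It is determined by the seed, so $\mathbb E[T_v\mathbf 1_{F_b}]=0$. Therefore
$$C_{v,b}=\mathbb E[\xi_v\mathbf 1_{A_b}]-\mathbb E[T_v\mathbf 1_{F_b\setminus A_b}].$$
Both branches are called on $F_b\setminus A_b$, and $\mathbb ET_v^2\le\sigma_v^2$. Hence $|C_{v,b}|\le\sqrt{\iota_v}+\sigma_v\sqrt{\beta_v}$.

In the following sums, $v$ ranges over the nodes at sites $k+1,\dots,n$. By (5), $\sum N_v\le2nR$ and $\sum N_v\beta_v\le2R$. By Lemma 3.2, $\sum\iota_v/N_v\le V$ and $\sum\sigma_v^2/N_v\le nV$. Two applications of Cauchy–Schwarz give
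$$\sum_{v,b}|C_{v,b}|\le4\sqrt{2nVR}.\tag{7}$$

*Lower bound.* The quantities $\Pr[A_b]$ and $\mathbb E[X_v\mathbf 1_{A_b}]$ depend on $a$ only through the law of $Z_{vb}$. By Lemma 3.3,
$$C_{v,b}=\Phi+\kappa y_i,\qquad\kappa=2M\dot P_{v\bar b}\Pr[A_b],$$
with $\Phi$ and $\kappa$ both $\mathcal F$-measurable. Given $\mathcal F$, each value of $y_i$ has probability at least $(1-|\bar y|)/2$. Since $|\Phi+\kappa|+|\Phi-\kappa|\ge2|\kappa|$ and $\mathbb E_a|\bar y|\le k^{-1/2}$,
$$\mathbb E_a|C_{v,b}|\ge\mathbb E_a\bigl[(1-|\bar y|)|\kappa|\bigr]\ge2M|\dot P_{v\bar b}|\,(\alpha_{i,b}-k^{-1/2}).$$
Negating a history negates $\dot P$, so $\sum_{v\in\mathcal N_i}|\dot P_{v\bar b}|=\gamma_i/2$. It follows that
$$\alpha_i\le\frac2{\sqrt k}+\frac1{M\gamma_i}\sum_{v\in\mathcal N_i}\sum_b\mathbb E_a|C_{v,b}|.$$
Sum over $i>k$ and apply (7). ∎

### 4.3 Calling Both Branches

**Lemma 4.3.** *Suppose $\zeta_{k+1}\ge1/2$. For each $i\le k+1$ and each $v\in\mathcal N_i$, with probability at least $3/4$ over $a$,*
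$$\log_2(R_v/\zeta_i)\ge n-k-16\sum_{j>k}\alpha_j.$$

*Proof.* At site $j$, let $q_{j,b}$ be the probability that the first call is to $b$, given that some call is made. This is a constant. For $v\in\mathcal N_j$, let $\eta_{v,b}$ be the probability of calling $\bar b$ given that the first call is to $b$, with $\eta_{v,b}=0$ if $q_{j,b}=0$. Set $r_v=1$ at the leaves, and
$$r_v=\sum_bq_{j,b}\,(r_{vb}+\eta_{v,b}\,r_{v\bar b}).$$
Branch $b$ is called with probability $(1-z_j)(q_{j,b}+q_{j,\bar b}\eta_{v,\bar b})$. By induction, $R_v\ge\zeta_jr_v$ and $1\le r_v\le2^{n+1-j}$. Concavity gives
$$\log_2r_v\ge\sum_bq_{j,b}\Bigl(\log_2r_{vb}+\log_2\bigl(1+\eta_{v,b}\,r_{v\bar b}/r_{vb}\bigr)\Bigr).\tag{8}$$

Fix $b$, and write $\eta=\eta_{v,b}$ and $\rho=r_{v\bar b}/r_{vb}$. Negating $a_j$ exchanges the positions of the two children. It therefore replaces $\rho$ by $1/\rho$, and replaces $\eta$ by some $\eta'\in[0,1]$ with the same law. Now
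$$\tfrac12\log_2\bigl[(1+\eta\rho)(1+\eta'/\rho)\bigr]\ge\log_2\bigl(1+\sqrt{\eta\eta'}\bigr)\ge\sqrt{\eta\eta'}\ge\eta+\eta'-1.$$
Also, $\sum_bq_{j,b}\mathbb E_a(1-\eta_{v,b})=\alpha_j/(1-z_j)$, which is at most $2\alpha_j$ for $j>k$. So each site $j>k$ adds at least $1-4\alpha_j$ to $\mathbb E_a\log_2r$.

For every $v'\in\mathcal N_{k+1}$, the deficit $n-k-\log_2r_{v'}$ is thus nonnegative and has mean at most $4\sum_{j>k}\alpha_j$. For a node $v$ at an earlier site, (8) bounds $n-k-\log_2r_v$ by a fixed convex combination of these deficits. Markov's inequality finishes the proof. ∎

### 4.4 Optimality of REINFORCE

**Theorem 4.4 (stable rules).** *For every $\varepsilon\in(0,1)$ there is $n_0$ with the following property. Let $n\ge n_0$, $1\le m\le n$ and $1\le M^2\le2^{(1-\varepsilon)n}$. Every sound stable annotation with $\mathbb E_aR(f_a)\le2^{(1-\varepsilon)n}$ satisfies*
$$\max_aV(f_a)R(f_a)\ \ge\ \Psi^2\ \ge\ 2^{-21}\varepsilon^3M^2mn.$$

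*Proof.* Suppose $\Psi^2<2^{-21}\varepsilon^3M^2mn$. Take $k=\lceil\varepsilon n/4\rceil$, so that $\min(m,k)\ge\varepsilon m/4$. Throughout, $n$ is large in terms of $\varepsilon$ alone.

The terms with $i>k$ in Lemma 4.1 give $\Psi^2\ge(1-\zeta_{k+1})\,\varepsilon^2M^2mn/96$. Hence $\zeta_{k+1}\ge1/2$. Lemma 4.2 then gives
$$\sum_{i>k}\alpha_i\le\frac{2n}{\sqrt k}+\frac{\varepsilon n}{128}\le\frac{\varepsilon n}{64}.$$
By Lemma 4.3, each node $v$ at a site $i\le k+1$ satisfies
$$\Pr\nolimits_a\bigl[R_v\ge\zeta_iH\bigr]\ge3/4,\qquad H:=2^{(1-\varepsilon/2)n-1}.\tag{9}$$

*Case 1: $z_i\le1/(2n)$ for all $i\le k$.* Then $\zeta_1\ge1/4$. At the root, (9) gives $\mathbb E_aR\ge3H/16>2^{(1-\varepsilon)n}$, a contradiction.

*Case 2: some $i\le k$ has $z_i>1/(2n)$.* Take the last such $i$, so that $\zeta_{i+1}\ge1/4$. By Lemma 3.2, Cauchy–Schwarz and (6),
$$\sqrt{VR}\ge\sum_{v\in\mathcal N_i}\sqrt{\iota_vR_v}\ge\frac1{\sqrt{8n}}\sum_{v\in\mathcal N_i}\bigl|\ell_v(e_i)-\mathbb EX_v\bigr|\sqrt{R_v/\zeta_i}.$$
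By (4), $\mathbb EX_v$ is linear in $a$. If $i\le m$, let $\kappa_v=2P_vw_i$, the coefficient of $a_i$. If $i>m$, let $\kappa_v=|\dot P_v|$, the absolute coefficient of $a_1$. In both cases $\sum_v\kappa_v\ge1$.

Negating the chosen sign changes $\mathbb EX_v$ by $\pm2\kappa_v$. So $|\ell_v(e_i)-\mathbb EX_v|\ge\kappa_v$ with probability at least $1/2$. This event and the one in (9) hold together with probability at least $1/4$. Therefore
$$\Psi^2\ge\frac H{128n}\ge\frac{M^22^{\varepsilon n/2}}{256n}>M^2n^2,$$
again a contradiction. ∎

The case $m=n$, $M=1$ is a simple random walk in which every step depends on $\theta$. Reordering the flips cannot help, since it only permutes the family. The theorem gives $V=\Omega(n^2/R)$ at every subexponential cost. By comparison, the coupled estimator $\sum_i\bigl(f(x^{i\to+})-f(x^{i\to-})\bigr)$, where $x^{i\to b}$ sets coordinate $i$ of one sampled trace to $b$, is unbiased for every loss. On walks it is exact after $n+1$ runs.

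## 5 Tight Bounds Without Stability

ADEV's specification does not require stability. We now determine what soundness alone permits on the tables $\mathcal T_n$. Write $V^*$ and $R^*$ for the maxima of $V$ and $R$ over this family, and put $S=2^{n-1}$.

### 5.1 A Lower Bound for All Sound Rules

When the first rule calls branch $b$, sites $2,\dots,n$ execute a fixed randomized procedure on the table $f(b,\cdot)$. In this subsection, a *call* means one such execution. Given an integer $Q\ge1$, a call *touches* $x\in\{\pm1\}^{n-1}$ if it evaluates $x$ within its first $Q$ runs.

Different calls might coordinate through the table itself, for example by reading a fixed entry and using it as a shared seed. To prevent this, we fix in advance the entries that they are likely to touch.

Let $\rho:F\to\{1,\dots,S\}$ be a partial table. A *random completion* fills the other entries independently and uniformly from $\{1,\dots,S\}$. Let $\pi_\rho(x)$ be the probability that a call on a random completion touches $x$. Put $c(\rho)=\sum_x\pi_\rho(x)$, which is positive for sound rules.

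**Lemma 5.1 (fixing the popular entries).** *There is a partial table $\rho$ with $|F|\le S/2$ such that $\pi_\rho(x)\le2c(\rho)/S$ for all $x\notin F$.*

*Proof.* Let $q(\rho)=\sum_{x\notin F}\pi_\rho(x)$, and start with $F=\varnothing$, where $q/c=1$. If some $x\notin F$ violates the bound, give it a uniformly random value. On average, $c$ is unchanged and $q$ decreases by $\pi_\rho(x)$. So some value decreases $q/c$ by more than $2/S$. Fix that value and repeat. Since $q/c\ge0$, there are at most $S/2$ steps. ∎

**Theorem 5.2 (sound rules).** *For $n\ge8$, every sound annotation satisfies $(V^*+1)R^*\ge2^{n/2-10}$.*

*Proof.* Assume that $V^*$ and $R^*$ are finite. Put $s=\lfloor8V^*\rfloor+1$ and $Q=\lceil8sR^*\rceil$, and take $\rho$ from Lemma 5.1. Consider the test that averages $s$ independent gradient estimates and reports the sign.

For $h\in\{\pm1\}$, the *real experiment* draws one random completion $g$ and applies the test to
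$$f(b,x)=g(x)+bh\,\mathbf 1[x\notin F].$$
This loss is in $\mathcal T_n$, and $h\mathcal L'=2(1-|F|/S)\ge1$. By Chebyshev's and Markov's inequalities, the test reports $h$ within $Q$ runs with probability at least $3/4$.

In the *ideal experiment*, each call instead uses a fresh random completion, with no shift. This experiment does not involve $h$. So for some $h$, it reports $h$ within $Q$ runs with probability at most $1/2$.

Couple the two experiments through their first $Q$ runs, using the same seeds and revealing entries as they are evaluated. They can diverge in only two ways.

- *A newly revealed entry differs.* Its two laws are at total variation distance $1/S$. The total probability of this is at most $Q/S$.
- *A call evaluates some $x\notin F$ that an earlier call evaluated.* In the ideal experiment, let $K$ count the calls begun when fewer than $Q$ runs have occurred. Let these calls finish. Together they make at most $2Q$ touches, so Wald's identity gives $c(\rho)\,\mathbb EK\le2Q$. Given the past, each of them touches an earlier entry outside $F$ with probability at most $2Qc(\rho)/S$. The total probability is at most $4Q^2/S$.

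Hence $5Q^2/S\ge1/4$, and $Q\ge\sqrt{S/20}\ge2$. Finally,
$$(V^*+1)R^*\ge\frac{sR^*}8\ge\frac{Q-1}{64}\ge\frac{\sqrt{S/20}}{128}\ge2^{n/2-10}.\qquad∎$$

### 5.2 A Sound Annotation That Attains the Bound

Independent calls begin to share traces after about $\sqrt S$ attempts. An estimator built from these coincidences is biased on other continuations, so it violates ADEV's specification. We repair it with a correction that is almost always zero on $\mathcal T_n$.

**Theorem 5.3 (attaining the bound).** *For every $n\ge2$ there is a sound annotation with $V^*\le13$ and $R^*\le6\sqrt S+12$.*

*Proof.* We define each rule at the argument it receives in our programs. At all other arguments it acts as $\mathtt{flip}_{\tt ENUM}$.

**Reporting the trace.** The rule at site $i\ge2$ has argument $(1/2,0)$. It draws a uniform sign $x_i$, calls that branch, and turns the reply $(Y,\dot Y)$ into $(Y,\dot Y+2^{-i}x_i)$. The added term has mean zero, so the rule is sound. A call from the first site to branch $b$ now costs one run. It returns $\bigl(f(b,x),\sum_{i\ge2}2^{-i}x_i\bigr)$ for a uniform $x$, and the second component determines $x$.

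**Using coincidences.** The first rule makes $K=\lceil\sqrt S\rceil$ calls to each branch and computes
$$G=\frac S{K^2}\sum_{j,l\le K}\mathbf 1[\dot Y_j^+=\dot Y_l^-]\;\operatorname{clip}_{[-2,2]}(Y_j^+-Y_l^-).$$
On $\mathcal T_n$, this is an average of $K^2$ terms $S\,\mathbf 1[x=x']\Delta(x)$. Each has mean $\mathcal L'$ and second moment at most $4S$. Terms sharing exactly one call have covariance $\operatorname{Var}\Delta\le4$, and terms sharing none are independent. So $\mathbb EG=\mathcal L'$ and $\operatorname{Var}G\le4S/K^2+8/K\le12$.

**Restoring soundness.** Let $D$ be the tangent output of $\mathtt{flip}_{\tt ENUM}$ minus a fresh copy of $G$. Sampling $D$ takes $2K+2$ calls. On every integrable continuation, $D$ is integrable and $\mathbb EG+\mathbb ED$ is the required tangent. On $\mathcal T_n$, we have $\mathbb ED=0$ and $|D|\le B$ for a constant $B=B(n)$.

Let $C_1$ be one sample of $D\,\mathbf 1[|D|>B]$, which vanishes on $\mathcal T_n$. It remains to estimate the mean of $D'=D\,\mathbf 1[|D|\le B]$.

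Let $\bar D_k$ be the average of $16^k$ independent samples of $D'$. For an integer $k_0\ge1$ to be chosen, set
$$H_{k_0-1}=0,\qquad H_k=\operatorname{sign}(\bar D_k)\,\bigl(|\bar D_k|-2^{-k}\bigr)^+\quad(k\ge k_0).$$
Select a level $k\ge k_0$ with probability $32^{-k}$, draw $16^k$ samples, and use them to compute $C_2=32^k(H_k-H_{k-1})$. With the remaining probability, set $C_2=0$. The expected number of samples is at most $1$.

On every integrable continuation, $\mathbb E|H_k-\mathbb ED'|\le2^{-k}+B4^{-k}$ for $k\ge k_0$. So $C_2$ is integrable, and telescoping gives $\mathbb EC_2=\mathbb ED'$.

On $\mathcal T_n$, Hoeffding's inequality gives $\mathbb EH_k^2\le2B^2\exp(-4^k/(2B^2))$. Therefore
$$\mathbb EC_2^2\le2\sum_{k\ge k_0}32^k\bigl(\mathbb EH_k^2+\mathbb EH_{k-1}^2\bigr)\le1$$
once $k_0$ is large enough.

The first rule returns the primal output of $\mathtt{flip}_{\tt ENUM}$ and the tangent $G+C_1+C_2$, with all parts sampled independently. It is sound, and it makes at most $6(K+1)$ calls in expectation. On $\mathcal T_n$ its tangent has variance at most $13$. ∎

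## 6 Summary: The Cost of Matching Stochastic Triples

**Corollary 6.1.** *On $\mathcal T_n$, the quantity $(V^*+1)R^*$ behaves as follows as $n\to\infty$.*

| Estimators | $(V^*+1)R^*$ |
|---|---|
| Stochastic triples | at most $18$ |
| Infimum over sound annotations | $\Theta(2^{n/2})$ |
| Infimum over sound stable annotations | $2^{(1-o(1))n}$ |

*The last lower bound already holds on a subfamily of programs with $O(n)$ operations.*

*Proof.* The first row follows from Section 2.3, and the second from Theorems 5.2 and 5.3.

For the third, enumeration gives the upper bound $2^n$. For the lower bound, fix $\varepsilon\in(0,1)$ and take $m=1$ and $M=\lfloor2^{(1-\varepsilon)n/2}\rfloor$. For large $n$, the walks $f_a$ lie in $\mathcal T_n$. By Theorem 4.4, either some walk has $R>2^{(1-\varepsilon)n}$, or some walk has $VR\ge2^{-21}\varepsilon^3M^2n$. The latter also exceeds $2^{(1-\varepsilon)n}$ for large $n$. ∎

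In particular, Theorem 4.4 is false without stability.

## 7 Related Work

**Compositional gradient estimation.** Storchastic [van Krieken et al. 2021], ADEV [Lew et al. 2023] and its extension to variational inference [Becker et al. 2024] let users choose an estimator for each sampling statement. Stochastic triples [Arya et al. 2022] and GradInf [Arya et al. 2026] use their own transformations to construct estimators from coupled executions. The value of common random numbers is classical [Glasserman and Yao 1992], as are comparisons between particular estimators [Mohamed et al. 2020]. We know of no earlier lower bound that ranges over the rules admitted by ADEV's specification.

**Lower bounds for unbiased estimation.** Lemma 3.1 is a form of the sequential Cramér–Rao inequality of Wolfowitz [1947], proved by Le Cam's method of differentiability in quadratic mean [van der Vaart 1998]. Simons [1980] showed that sequential estimators can violate that inequality when regularity fails. Charging an estimator for the values it did not observe follows Godambe and Joshi [1965]. Our contribution is to compose these local arguments through a program and relate them to the cost of adaptive branching. The correction in Theorem 5.3 combines Hodges-type superefficiency [van der Vaart 1998] with the randomized telescoping of McLeish [2011] and Rhee and Glynn [2015].

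**Coordination without shared randomness.** Lemma 5.1 adapts the heavy-query technique of Impagliazzo and Rudich [1989] and Barak and Mahmoody-Ghidary [2009]. The square-root threshold parallels the gap between public and private coins in simultaneous communication [Newman and Szegedy 1996].

## 8 Discussion

**What the bounds cover.** Our theorems concern drop-in rules, one for each site of a fixed program. They do not cover program rewriting, rules with extra arguments that describe the state or the loss, or higher-order primitives that take over a whole subprogram. Theorem 5.2 uses tables of exponential size, and we have not proved its analogue for small programs. The constant in Theorem 4.4 is not optimized.

**Consequences for the interface.** The proof of Theorem 5.2 never uses the fact that replies are dual numbers. Returning complete traces would not remove that obstruction. Passing information *into* the continuation does remove it: if the first rule could run both branches on one seed, it would obtain $\Delta(x)$ in two runs. Coupled estimators therefore call for a richer interface between a primitive and its continuation.

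## References

- G. Arya, M. Huot, M. Schauer, A. K. Lew, and F. A. Saad. 2026. GradInf: Gradient estimation as probabilistic inference. arXiv:2607.07840.
- G. Arya, M. Schauer, F. Schäfer, and C. Rackauckas. 2022. Automatic differentiation of programs with discrete randomness. *NeurIPS*. arXiv:2210.08572.
- B. Barak and M. Mahmoody-Ghidary. 2009. Merkle puzzles are optimal. *CRYPTO*.
- M. R. Becker et al. 2024. Probabilistic programming with programmable variational inference. *PLDI*. arXiv:2406.15742.
- P. Glasserman and D. D. Yao. 1992. Some guidelines and guarantees for common random numbers. *Management Science* 38.
- V. P. Godambe and V. M. Joshi. 1965. Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.* 36.
- R. Impagliazzo and S. Rudich. 1989. Limits on the provable consequences of one-way permutations. *STOC*.
- E. van Krieken, J. M. Tomczak, and A. ten Teije. 2021. Storchastic: A framework for general stochastic automatic differentiation. *NeurIPS*.
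- A. K. Lew, M. Huot, S. Staton, and V. K. Mansinghka. 2023. ADEV: Sound automatic differentiation of expected values of probabilistic programs. *Proc. ACM Program. Lang.* 7 (POPL), Article 5. arXiv:2212.06386.
- D. McLeish. 2011. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.
- S. Mohamed, M. Rosca, M. Figurnov, and A. Mnih. 2020. Monte Carlo gradient estimation in machine learning. *JMLR* 21.
- I. Newman and M. Szegedy. 1996. Public vs. private coin flips in one round communication games. *STOC*.
- C.-H. Rhee and P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.
- G. Simons. 1980. Sequential estimators and the Cramér–Rao lower bound. *J. Statist. Plann. Inference* 4.
- A. W. van der Vaart. 1998. *Asymptotic Statistics*. Cambridge University Press.
- J. Wolfowitz. 1947. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* 18.
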